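# The Marker-and-Cell Discretization of the Stokes–Darcy Equations on a Smooth Closed Interface in the Plane: Spurious Friction and a Parameter-Robust Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Marker-and-Cell (MAC) discretization of the stationary two-dimensional Stokes–Darcy equations when a smooth closed interface is replaced by a staircase of cell faces. The porous region lies inside a square with no-slip walls, and the flow is driven by a body force in the free fluid. Assuming that the interface has irrational slope almost everywhere, as every closed analytic curve does, we determine the limit of the scheme for fixed viscosity and slip coefficient. For fixed permeability $\kappa$, applying the slip condition face by face produces an incorrect friction tensor. If $\kappa\to0$ and $h/\kappa\to\theta$, the coupling block adds a friction $\theta c(n)$, where $c$ is an explicit function of the normal. For $\theta=\infty$ the limit is no-slip. We then modify the interface terms, keeping the unknowns and the double saddle-point structure. On any smooth closed interface, the Stokes velocity of the modified scheme converges with first order in $L^2$, uniformly in viscosity, permeability and slip coefficient. Uniform lower-order estimates hold away from the interface for the Stokes pressure, up to a constant, and for the Darcy pressure gradient.

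**Keywords.** Stokes–Darcy equations, Marker-and-Cell, staircase interface, Schur complement, locking, parameter robustness

**AMS.** 65N06, 65N12, 65N15, 76S05

## 1. Introduction

Free flow next to a porous medium occurs in filters, riverbeds and biological tissue, and the surface between the two regimes is rarely flat. Cartesian grids are nevertheless attractive for such problems, because they give simple conservative schemes and structured matrices. The most direct way to use them is to label each cell as fluid or porous, which turns the interface into a staircase.

For interfaces that lie on a grid line, the MAC discretization of the Stokes–Darcy equations is well understood. Convergence is proved in [15, 16], and a mortar version is analyzed in [4]. Greif and He [13] identified the double saddle-point structure of the scheme of [16] and designed block preconditioners for it. Further solvers for staggered-grid systems appear in [5, 9, 12, 18].

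Two observations in [13] motivate this work. First, the convergence theorem of [16] requires $h$ to be at most a multiple of $\nu\kappa$, where $\nu$ is the viscosity, yet the experiments in [13] converge without this restriction. Second, the Darcy contribution to the first Schur complement is modelled there, as a first approximation, by a multiple of $\kappa^{-1}I$. This amounts to an interface resistance of size $h/\kappa$. On a flat interface it acts on the normal velocity only. On a staircase, a tangential flow also enters and leaves the porous cells, so it meets the same resistance.

Related effects are known in other settings. Polygonal approximation changes the limit for simply supported plates [3] and for slip conditions [19]. Rough impermeable walls generate friction or adherence [7, 8], and spurious stresses on staircase coastlines were studied in [1]. We know of no earlier identification of the limit of a staircase Stokes–Darcy scheme, nor of a parameter-uniform error bound for a MAC scheme with a curved Stokes–Darcy interface.

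We prove both, for a smooth porous inclusion in a square. Theorem 4.4 assumes almost everywhere irrational slope and shows that the coupling of [13, 16] creates the friction $(h/\kappa)c(n)$, where

$$
c(n)=\frac{|n_1|^3+|n_2|^3}{2}+\frac1{2\pi}\int_0^\infty \log\frac{\sin^2(n_1t)+\sin^2(n_2t)}{t^2}\,\frac{dt}{t^2}. \tag{1.1}
$$

Consequently, even with a consistent slip term, convergence as $\kappa\to0$ holds if and only if $h=o(\kappa)$, unless the limiting flow has no slip. Theorem 5.2 removes the restriction by changing the coupling block. The construction combines two known ideas, boundary-value correction [6] and a coarse mortar space [2].

Section 2 states the equations and Section 3 describes the staircase scheme. Its limit is found in Section 4. Section 5 treats the modified coupling, and Section 6 contains concluding remarks.

## 2. Governing equations

Let $\Omega=(0,1)^2$ and let $\Gamma\subset\Omega$ be a $C^\infty$ simple closed curve of arclength $s$. Its interior is $\Omega_d$, and $\Omega_s=\Omega\setminus\overline{\Omega}_d$. Let $\xi$ be the signed distance to $\Gamma$, positive in $\Omega_s$. For $x$ near $\Gamma$, let $\hat x$ be the closest point of $\Gamma$. We set $n=\nabla\xi$, $\tau=(n_2,-n_1)$ and $\operatorname{curl}\Psi=(\partial_2\Psi,-\partial_1\Psi)$, and orient $\Gamma$ by $\tau$.

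Given $\nu,\kappa>0$, $\alpha\ge0$ and $f\in L^2(\Omega_s)^2$, the equations are

$$
-\nu\Delta u+\nabla p=f,\quad \nabla\cdot u=0\ \text{ in }\Omega_s,\qquad \Delta\phi=0\ \text{ in }\Omega_d,\qquad u=0\ \text{ on }\partial\Omega .
$$

With $\epsilon(u)$ the symmetric gradient and $u_\tau=u\cdot\tau$, the interface conditions are

$$
u\cdot n=-\kappa\,\partial_n\phi,\qquad p-\phi=2\nu\, n\cdot\epsilon(u)n,\qquad \alpha u_\tau=2\nu\,\tau\cdot\epsilon(u)n. \tag{2.1}
$$

Let $V$ consist of the divergence-free fields in $H^1(\Omega_s)^2$ that vanish on $\partial\Omega$. Each $w\in V$ is the restriction of $\operatorname{curl}\Psi_w$ for some $\Psi_w\in H^2_0(\Omega)$. Let $\mathcal H$ denote harmonic extension from $\Gamma$ to $\Omega_d$, and define

$$
a(u,w)=2\int_{\Omega_s}\epsilon(u):\epsilon(w),\qquad d(g,g')=\int_{\Omega_d}\nabla\mathcal Hg\cdot\nabla\mathcal Hg'.
$$

For a bounded symmetric positive semidefinite matrix field $\Lambda$ on $\Gamma$, problem $\mathcal P(\kappa,\Lambda)$ asks for $u\in V$ such that

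$$
\nu a(u,w)+\int_\Gamma\Lambda u\cdot w+\kappa^{-1}d(\Psi_u,\Psi_w)=(f,w)\qquad\text{for all }w\in V. \tag{2.2}
$$

In $\mathcal P(0,\Lambda)$ the third term is dropped and $V$ is replaced by $V_0=\{w\in V: w\cdot n=0\text{ on }\Gamma\}$. Korn's inequality gives unique solvability. The Stokes–Darcy problem is $\mathcal P(\kappa,\alpha\tau\tau^T)$. For it we write $\lambda=\kappa^{-1}\Psi_u|_\Gamma$, so that $-\nabla\phi=\operatorname{curl}\mathcal H\lambda$.

A form written with one argument means the quadratic form. We write $\|\cdot\|_r$ for the $H^r(\Omega)$ norm, $\|\cdot\|_\Gamma$ for the $L^2(\Gamma)$ norm, and $|\cdot|_r$ for the $H^r(\Gamma)$ seminorm defined by Fourier series in $s$. Elliptic regularity gives

$$
d(g)\simeq|g|_{1/2}^2,\qquad |d(g,g')|\le C|g|_{-1/2}|g'|_{3/2}. \tag{2.3}
$$

Standard trace, extension and Stokes regularity results are used as in [11].

**Lemma 2.1.** *Let $\nu=1$ and $\|f\|_{L^2}=1$. The stream function of the Stokes–Darcy velocity can be extended to $\Omega$ so that*

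$$
\|u\|_2+\alpha\|u_\tau\|_\Gamma+|\lambda|_{1/2}+\kappa^{1/2}|\lambda|_{3/2}\le C,
$$

*where $C$ depends only on $\Gamma$.*

*Proof.* Let $\psi$ equal $\Psi_u$ in $\Omega_s$ and its harmonic extension in $\Omega_d$. Then $A(\psi,\eta)=(f,\operatorname{curl}\eta)$, where

$$
A(\eta)=a(\operatorname{curl}\eta)+\alpha\|\partial_n\eta\|_\Gamma^2+\kappa^{-1}\|\nabla\eta\|^2_{L^2(\Omega_d)}.
$$

Here $\eta\in H^1_0(\Omega)$ has $\operatorname{curl}\eta|_{\Omega_s}\in V$, and $\partial_n\eta$ is taken from $\Omega_s$.

Let $\Phi_t(s,\xi)=(s+t\beta(\xi),\xi)$, where $\beta$ is a fixed cutoff equal to $1$ near $0$. This map preserves both subdomains and the interface term of $A$. A change of variables and Korn's inequality give

$$
|A(\psi\circ\Phi_t,\eta)-A(\psi,\eta\circ\Phi_{-t})|+|(f,\operatorname{curl}(\eta\circ\Phi_{-t}-\eta))|\le C|t|A(\eta)^{1/2},
$$

with $C$ independent of $\alpha$ and $\kappa$. Hence $A(\psi\circ\Phi_t-\psi)\le Ct^2$.

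Taking traces of the difference quotients bounds $\psi$ in $H^{5/2}(\Gamma)$, $\partial_n\psi$ in $H^{3/2}(\Gamma)$, and $\kappa^{-1/2}|\psi|_{3/2}=\kappa^{1/2}|\lambda|_{3/2}$. Thus $u|_\Gamma$ is bounded in $H^{3/2}$.

The Dirichlet problem for the Stokes equations has $H^2\times H^1$ regularity along smooth boundaries and at convex corners [14]. This bounds $u$ in $H^2(\Omega_s)$ and $p$ in $H^1(\Omega_s)/\mathbb R$. By (2.1), $\alpha\|u_\tau\|_\Gamma$ and $|\phi|_{1/2}\simeq|\lambda|_{1/2}$ are bounded. Finally, extend $\Psi_u$ in $H^3$. ∎

## 3. Discretization

We divide $\Omega$ into square cells of side $h$. A cell is a *Stokes cell* if its center lies in $\Omega_s$, and a *Darcy cell* otherwise. Faces and vertices of Stokes cells are called Stokes faces and Stokes vertices. The other faces are *Darcy faces*.

The faces between cells of different type form the staircase $\Gamma_h$. Near any point of $\Gamma$, the function $\xi$ is monotone along rows or along columns. For small $h$, which we always assume, $\Gamma_h$ is therefore a simple closed polygon.

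### 3.1 Discretization at interior gridpoints

The unknowns are one normal velocity component per Stokes face (zero on $\partial\Omega$), one value of $p$ per Stokes cell, and one value of $\phi$ per Darcy cell. We regard a discrete velocity as a field on $\Omega_s$: each component takes its value from the nearest Stokes face that carries it.

With centered difference quotients $D_i$, the viscous form is

$$
a_h(w)=2h^2\sum_K\big[(D_1w_1)^2+(D_2w_2)^2\big]+h^2\sum_z\rho_z\,(D_2w_1+D_1w_2)^2 .
$$

The first sum runs over Stokes cells. The second runs over vertices of at least three Stokes cells, where $\rho_z=1$, and over vertices on $\partial\Omega$, where $\rho_z=2$ and exterior values are zero. The latter convention is the usual ghost-point reflection. The Darcy equation is discretized by the five-point stencil.

### 3.2 Discretization of interface conditions

Let $Q_F(w)=\pm hw_F$ be the flux through a face $F\subset\Gamma_h$ into the adjacent Darcy cell. Set $\alpha_h=\alpha/(1+\alpha h/2\nu)$. We consider two rules for the slip condition.

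*Rule A (face by face).* Let

$$
b_h(u,w)=\alpha_h h\sum_{F\subset\Gamma_h}\ell_F(u)\,\ell'_F(w).
$$

Here $\ell_F$ and $\ell_F'$ are any linear combinations, with uniformly bounded coefficients, of velocities within distance $O(h)$ of $F$. On constant fields both must return the component parallel to $F$. On a horizontal interface, eliminating the ghost values in [13, 16] gives

$$
\ell_F(w)=(w_1)_{i,\frac12}+\tfrac12\big((w_2)_{i+\frac12,0}-(w_2)_{i-\frac12,0}\big),\qquad \ell_F'(w)=(w_1)_{i,\frac12}.
$$

*Rule T (true tangent).* Divide $\Gamma$ into $\lceil|\Gamma|/h\rceil$ equal arcs $[x_j,x_{j+1}]$. Let $L_hw$ equal $\tau(x_j)\cdot w(x_j)$ on the $j$th arc, and let

$$
b_h(u,w)=\alpha_h(L_hu,L_hw)_\Gamma .
$$

### 3.3 The linear system

Let $\phi_F$ be the value in the Darcy cell adjacent to $F\subset\Gamma_h$, and let $[\phi]_F$ be the jump across a Darcy face. The scheme requires $\nabla_h\cdot u_h=0$ in the Stokes cells and

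$$
\kappa\sum_{F\text{ Darcy}}[\phi_h]_F[\varphi]_F=\sum_{F\subset\Gamma_h}\varphi_FQ_F(u_h),
$$

$$
\nu a_h(u_h,w)+b_h(u_h,w)-(p_h,\nabla_h\cdot w)+\sum_{F\subset\Gamma_h}\Big(\phi_{h,F}+\frac\omega\kappa Q_F(u_h)\Big)Q_F(w)=(f,w) \tag{3.1}
$$

for all $\varphi$ and $w$. The pressure term is integrated over the Stokes cells. The coefficient matrix has the form

$$
\begin{pmatrix}A_d&-G^T&0\\ G&A_s&B^T\\ 0&B&0\end{pmatrix}. \tag{3.2}
$$

The constant $\omega\ge0$ is fixed. For $\omega=0$ and Rule A, the stencils along a flat interface are those of [13], up to adding multiples of the continuity equations to the momentum equations. The choice $\omega=\frac12$ includes the half-cell Darcy resistance, as in [5].

Let $V_h$ be the space of discretely divergence-free velocities. Each $w\in V_h$ equals $\operatorname{curl}_h\psi$ for a function $\psi$ on the Stokes vertices that vanishes on $\partial\Omega$. Eliminating the pressures shows that $u_h\in V_h$ solves

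$$
\nu a_h(u_h,w)+b_h(u_h,w)+\frac\omega\kappa\sum_FQ_F(u_h)Q_F(w)+\frac1\kappa\mathcal D_h(u_h,w)=(f,w),\qquad w\in V_h. \tag{3.3}
$$

The form $\kappa^{-1}\mathcal D_h$ represents $GA_d^{+}G^T$, the Darcy part of the first Schur complement. The Darcy velocity has the least norm among all conservative fields with the given interface fluxes. In terms of stream functions,

$$
\mathcal D_h(w)=\min\Big\{\sum_{[z,z']\text{ Darcy face}}(\chi(z)-\chi(z'))^2:\ \chi=\psi\text{ at the vertices of }\Gamma_h\Big\}. \tag{3.4}
$$

### 3.4 Properties of the discrete forms

For $v\in H^1_0(\Omega)^2$, let $I_hv$ be given by the face averages of the normal components. We evaluate discrete forms at $v$ by applying them to $I_hv$. If $v=\operatorname{curl}\Psi$, the stream function of $I_hv$ consists of the vertex values of $\Psi$.

We write $\Sigma$ for a strip of width $Ch$ around $\Gamma\cup\partial\Omega$, where $C$ may increase between occurrences. The trace inequality on parallel curves gives

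$$
\|v\|_{L^2(\Sigma)}^2\le Ch\|v\|_0\|v\|_1. \tag{3.5}
$$

**Lemma 3.1.** *Let $v\in H^1_0(\Omega)^2$ and $u\in (H^2\cap H^1_0)(\Omega)^2$. Then:*

*(i) $\|I_hv-v\|_{L^2(\Omega_s)}\le Ch\|v\|_1$ and $a_h(v)\le C\|v\|_1^2$.*

*(ii) $\|L_hv-v_\tau\|_\Gamma\le Ch^{1/2}\|v\|_{H^1(\Sigma)}$.*

*(iii) $h\sum_{\operatorname{dist}(F,\Gamma)\le Mh}|(I_hv)_F|^2\le C_M\big(\|v\|_\Gamma^2+h\|v\|_1^2\big)$.*

*(iv) $|a_h(u,v)-a(u,v)|\le C\|u\|_2\big(h\|v\|_1+h^{1/2}\|v\|_{H^1(\Sigma)}\big)$.*

*Proof.* Extend $v$ by zero, and let $\bar v$ be its mean over a disc $B$ of radius comparable to $h$. Scaled trace and Poincaré inequalities bound the face averages of $v-\bar v$ in $B$ by $C\|\nabla v\|_{L^2(B)}$. They give the same bound for $h^{-1}\|v-\bar v\|_{L^2(B)}$ and $h^{-1/2}\|v-\bar v\|_{L^2(\Gamma\cap B)}$. Summing over discs with bounded overlap proves (i)–(iii).

For (iv), insert in both forms a cutoff $\eta$ that vanishes within a few cells of $\partial\Omega_s$, equals $1$ on $\Omega_s\setminus\Sigma$, and satisfies $|\nabla\eta|\le C/h$. The cost is at most $C\|u\|_{H^1(\Sigma)}\|v\|_{H^1(\Sigma)}$. Replacing the discrete strain of $u$ by $\epsilon(u)$ costs $Ch\|u\|_2\|v\|_1$.

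The remaining terms have the following form, where $\sigma$ is an entry of $\eta\,\epsilon(u)$ and $M_i$ averages over a segment of length $h$ in direction $i$:

$$
\int\sigma\,(D_iI_hv-\partial_iv)=-\int D_i\sigma\,(I_hv-v)+\int(M_i\sigma-\sigma)\,\partial_iv .
$$

On each cell the integrals on the right are bounded by $Ch\|\nabla\sigma\|_{L^2(B)}\|\nabla v\|_{L^2(B)}$, with $B$ a surrounding disc. Summation and (3.5) prove (iv). ∎

The next result is a Korn inequality on the staircase domain.

**Lemma 3.2.** *Every $w\in V_h$ equals $I_h\operatorname{curl}\Psi$ for some $\Psi\in H^2_0(\Omega)$ with $\|\Psi\|_2^2\le Ca_h(w)$.*

*Proof.* In terms of undivided differences of the stream function,

$$
h^2a_h(w)=4\sum_K(\Delta_1\Delta_2\psi)^2+\sum_z\rho_z(\Delta_2^2\psi-\Delta_1^2\psi)^2. \tag{3.6}
$$

The wall terms bound $\sum\psi^2$ over the vertices at distance $h$ from $\partial\Omega$ by $h^2a_h(w)$. Set these values to zero and call the result $\psi'$. Its energy is at most $Ca_h(w)$.

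*Step 1: the interior.* On $\Omega^h=\Omega\cap\{\xi>2h\}$, let $\Psi_1$ be the biquadratic spline with B-spline coefficients $\psi'$. It vanishes near $\partial\Omega$. On the square of side $h$ centered at a vertex, it depends on nine coefficients.

Suppose the four cell terms and the central vertex term of (3.6) vanish for these coefficients. Then they are values of $c_0+c_1x_1+c_2x_2+c_3|x|^2$, and $\operatorname{curl}\Psi_1$ is a rigid motion on that square. By finite dimensionality and scaling,

$$
\|\epsilon(\operatorname{curl}\Psi_1)\|^2_{L^2(\Omega^h)}\le Ca_h(w).
$$

The domain $\Omega^h$ is the image of $\Omega_s$ under a map within $O(h)$ of the identity in $C^2$. Its Korn and extension constants are therefore uniformly bounded. So $\Psi_1$ extends to $\Psi_2\in H^2_0(\Omega)$ with $\|\Psi_2\|_2^2\le Ca_h(w)$.

*Step 2: the residual.* We claim that $r=\psi-\Psi_2$ satisfies

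$$
\sum_{z\text{ Stokes vertex}}r(z)^2\le Ch^2a_h(w). \tag{3.7}
$$

If $\xi(z)>3h$, then $\psi'(z)-\Psi_1(z)$ is a linear functional of the local biquadratic polynomial that vanishes on affine functions. It is bounded by $Ch$ times the local $H^2$ seminorm. These vertices therefore satisfy (3.7).

Now consider a Stokes cell $K$ within $O(h)$ of $\Gamma$. By symmetry, assume $n_2\ge n_1\ge0$ at the closest point. The translations by $h(0,1)$ and $h(1,1)$ increase $\xi$ by at least $h/2$ nearby, so both translates of $K$ are Stokes cells. The upper right vertex of $K$ therefore appears in (3.6).

That vertex term and the cell term of $K$ determine the two lower values on $K$ from the values on the two translates. After boundedly many repetitions, all vertices involved have $\xi>3h$. Thus each remaining $r(z)$ is a bounded combination of nearby values already controlled and nearby differences of $r$ of the kind in (3.6). Lemma 3.1(i) controls the latter, and (3.7) follows.

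*Step 3: interpolation.* Add to $\Psi_2$ a smooth bump of radius $h/2$ and height $r(z)$ at each Stokes vertex. The squared $H^2$ norm of the correction is at most $Ch^{-2}\sum r(z)^2$. ∎

Under Rule A, the functional $\ell_F-\ell_F'$ annihilates constant fields. Hence

$$
b_h(w,w)\ge-\tfrac14\alpha h\sum_F\big((\ell_F-\ell_F')w\big)^2\ge-C\alpha h\,a_h(w).
$$

For fixed $\nu$ and $\alpha$ and small $h$, problem (3.3) is thus uniquely solvable under either rule, and $a_h(u_h)\le C$ independently of $\kappa$.

## 4. The limit of the staircase scheme

In this section we assume

$$
k\cdot\tau\ne0\ \text{ almost everywhere on }\Gamma,\quad\text{for every }k\in\mathbb Z^2\setminus\{0\}. \tag{H}
$$

This holds whenever the curvature vanishes only on a null set. We fix a smooth function $\vartheta$ with $\vartheta=1$ on $[-1,\infty)$ and $\vartheta=0$ on $(-\infty,-2]$.

### 4.1 The friction coefficient

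We measure height above $\Gamma$ by $t=\xi/h$. Up to an $O(h)$ change in the thresholds:

- a face with normal $e_i$ is a Darcy face when its midpoint has $t<-|n_i|/2$;
- such a face belongs to $\Gamma_h$ when $|t|<|n_i|/2$;
- a vertex is a Stokes vertex when $t>-m$, where $m=(|n_1|+|n_2|)/2$.

This leads to a problem on the real line. Put $\delta_i\chi(t)=\chi(t+n_i/2)-\chi(t-n_i/2)$. Call $J\in L^2_{\rm loc}(\mathbb R)^2$ *admissible* if

$$
\delta_1J_1+\delta_2J_2=0,\qquad J_i(t)=\tau_i\ \text{ for }t>-|n_i|/2,
$$

and define

$$
\mathcal E_n(J)=\sum_{i=1}^2\int_{-\infty}^{-|n_i|/2}J_i^2\,dt .
$$

**Lemma 4.1.** *For every unit vector $n$:*

*(i) The minimum of $\mathcal E_n$ over admissible $J$ equals its infimum over $J=(\delta_2\chi,-\delta_1\chi)$, where $\chi=t\vartheta(t)+\zeta$ and $\zeta\in C_c^\infty(-\infty,-m)$.*

*(ii) This minimum is the number $c(n)$ in (1.1).*

*(iii) $c(n)>0$ unless $n_1n_2=0$ or $|n_1|=|n_2|$.*

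*Proof.* (i) These fields are admissible. Conversely, let $J$ be admissible with finite energy, and assume without loss of generality that $n_2\neq0$. Set $\chi=t$ for $t>-m$, and continue $\chi$ to the left by $\delta_2\chi=J_1$. The function $\delta_1\chi+J_2$ is $|n_2|$-periodic and vanishes for large $t$, so it vanishes identically.

Hardy's inequality along progressions of step $|n_2|$ gives $\int_{-\infty}^{-1}\chi^2t^{-2}dt<\infty$. Hence $\vartheta(t/R)\chi$ converges to $\chi$ in energy as $R\to\infty$. The energy is continuous in $\zeta\in L^2$, so $\zeta$ may be taken smooth.

(ii) Shift the threshold $-m$ to $0$. For data $\chi_0$ on $(0,1)$, let $q(\chi_0)$ be the infimum of

$$
\sum_i\int_{-\infty}^0\big(\chi(t+|n_i|)-\chi(t)\big)^2dt
$$

over extensions $\chi\in L^2(-\infty,1)$. Then $q^{1/2}$ is a continuous seminorm on $L^2(0,1)$. It vanishes on constants, as the extensions $\vartheta(t/R)$ show. The required minimum is therefore

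$$
q(t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-2}q(e^{-\varepsilon t}).
$$

Let $\chi\in L^2(\mathbb R)$ equal $e^{-\varepsilon t}$ for $t>0$. Its Fourier transform is $(\varepsilon+iy)^{-1}+H(y)$, where $H$ ranges over the Hardy space $H^2_+$ of the upper half-plane. Allowing complex $\chi$ does not change the infimum. The energy on the whole line is $\frac1{2\pi}\int W|\hat\chi|^2dy$, where

$$
W(y)=4\sin^2(n_1y/2)+4\sin^2(n_2y/2).
$$

Let $O$ be the bounded outer function with $|O|^2=W$ on the real line. By Beurling's theorem, $OH^2_+$ is dense in $H^2_+$ [10]. Moreover, $(O(y)-O(i\varepsilon))/(\varepsilon+iy)$ belongs to $H^2_+$, while $(\varepsilon+iy)^{-1}$ is orthogonal to it. The infimum of the whole-line energy is thus $|O(i\varepsilon)|^2/2\varepsilon$. Subtracting the contribution of $t>0$ gives

$$
q(e^{-\varepsilon t})=\frac1{2\varepsilon}\left[\varepsilon^2\exp\left(\frac\varepsilon\pi\int_{\mathbb R}\frac{\log(W(y)/y^2)}{\varepsilon^2+y^2}\,dy\right)-\sum_i\big(1-e^{-\varepsilon|n_i|}\big)^2\right].
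$$

The last sum equals $\varepsilon^2-\varepsilon^3\sum_i|n_i|^3+O(\varepsilon^4)$, and $y^{-2}\log(W/y^2)$ is integrable. Divide by $\varepsilon^2$, pass to the limit and substitute $y=2t$. The result is (1.1).

(iii) The admissible fields of finite energy form a closed affine subspace, so the minimum is attained. If it is zero, then $J_i=\tau_i\mathbf 1_{t>-|n_i|/2}$ is admissible. This means

$$
n_2\operatorname{sgn}(n_1)\mathbf 1_{(-|n_1|,0)}=n_1\operatorname{sgn}(n_2)\mathbf 1_{(-|n_2|,0)},
$$

which holds only in the stated cases. ∎

Integrals of the type (1.1) also arise, by Wiener–Hopf factorization, in Siegmund's correction for the overshoot of a random walk [17].

### 4.2 Asymptotics of the Schur complement

**Lemma 4.2.** *Assume (H), and let $Z_h$ be any translate of $h\mathbb Z^2$. The measures $\mu_h=h\sum_z\delta_{(\hat z,\,\xi(z)/h)}$, summed over $z\in Z_h$ near $\Gamma$, converge vaguely to $ds\,dt$ on $\Gamma\times\mathbb R$.*

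*Proof.* Let $\Phi\in C_c^\infty(\Gamma\times\mathbb R)$, and apply Poisson summation to $y\mapsto\Phi(\hat y,\xi(y)/h)$. Up to a unimodular factor, the term of $\int\Phi\,d\mu_h$ with index $k\in\mathbb Z^2$ is

$$
\int_\Gamma e^{-2\pi ik\cdot x/h}\int_{\mathbb R}\Phi(x,t)e^{-2\pi it\,k\cdot n(x)}\,dt\,ds+O(h).
$$

The term $k=0$ gives the asserted limit. For $k\neq0$, assumption (H) implies that, up to a null set, $\Gamma$ is a countable union of arcs on which $k\cdot x$ is a coordinate. The term then tends to zero by the Riemann–Lebesgue lemma.

Three integrations by parts in $y$ bound the $k$th term by $C|k|^{-3}$, uniformly in $h$. We may therefore pass to the limit in the sum. ∎

The convergence extends to bounded, compactly supported integrands that are continuous almost everywhere. In particular, the $O(h)$ changes of thresholds in Section 4.1 do not affect limits. Also, the faces of $\Gamma_h$ with normal $e_i$, each weighted by $h$, have limiting density $|n_i|$ along $\Gamma$.

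Suppose $v_h\rightharpoonup v$ in $H_0^1(\Omega)^2$, so that the traces converge in $L^2(\Gamma)$. By Lemma 3.1(iii), in sums over faces within $O(h)$ of $\Gamma$ we may replace $v_h$ by a smooth approximation of $v$, with arbitrarily small limiting error. If also $w_h\rightharpoonup w$, it follows that

$$
b_h(v_h,w_h)\to\int_\Gamma\Lambda_0v\cdot w,\qquad \frac1h\sum_FQ_F(v_h)Q_F(w_h)\to\int_\Gamma\sum_i|n_i|v_iw_i, \tag{4.1}
$$

where

$$
\Lambda_0=\alpha\operatorname{diag}(|n_2|,|n_1|)\ \text{ for Rule A},\qquad \Lambda_0=\alpha\tau\tau^T\ \text{ for Rule T}.
$$

**Lemma 4.3.** *Assume (H). Let $\Psi_h\rightharpoonup\Psi$ in $H_0^2(\Omega)$, and put $v_h=\operatorname{curl}\Psi_h$ and $v=\operatorname{curl}\Psi$.*

*(i) $\liminf\mathcal D_h(v_h)\ge d(\Psi)$. If $\Psi$ is smooth, then $\mathcal D_h(v)\to d(\Psi)$.*

*(ii) If $\Psi$ is constant on $\Gamma$, then $\liminf h^{-1}\mathcal D_h(v_h)\ge\int_\Gamma c(n)v_\tau^2$. If $\Psi$ is also smooth, then $h^{-1}\mathcal D_h(v)\to\int_\Gamma c(n)v_\tau^2$.*

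*Proof.* (i) Extend the minimizer in (3.4) by $\Psi_h$ to all vertices. The piecewise linear interpolants are bounded in $H^1_0(\Omega)$, and every weak limit equals $\Psi$ in $\Omega_s$. Lower semicontinuity on compact subsets of $\Omega_d$ gives the lower bound. For the upper bound, use $\chi=\Psi+\zeta$ in (3.4) and minimize over $\zeta\in C_c^\infty(\Omega_d)$.

(ii) *Lower bound.* Pass to a subsequence that attains the lower limit, which we may assume finite. Extend $I_hv_h$ to the Darcy faces by the minimizing field, and call the result $j_h$. It is conservative in every cell, and

$$
h\sum_{F\text{ Darcy}}j_{h,F}^2=h^{-1}\mathcal D_h(v_h).
$$

Let $\mu_h^i$ be the measure of Lemma 4.2 for the midpoints of faces with normal $e_i$. By this identity and Lemma 3.1(iii), $j_h$ is bounded in $L^2(\mu_h^i)$ on compact sets. Along a further subsequence, $j_h\mu_h^i$ converges vaguely to $J_i\,ds\,dt$ with $J_i\in L^2_{\rm loc}$. By Cauchy–Schwarz,

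$$
\int_\Gamma\mathcal E_{n(x)}(J(x,\cdot))\,ds\le\liminf h^{-1}\mathcal D_h(v_h).
$$

For $t>-|n_i|/2$, the replacement argument preceding (4.1) gives $J_i=v_i(x)=v_\tau(x)\tau_i$.

Multiply the balance equation of the cell with center $z$ by $\Phi(\hat z,\xi(z)/h)$, where $\Phi\in C_c^\infty(\Gamma\times\mathbb R)$, and sum by parts. The differences of this multiplier across faces are $\delta_i\Phi+O(h)$. In the limit, $\sum_i\iint J_i\,\delta_i\Phi=0$, so $\delta_1J_1+\delta_2J_2=0$ for almost every $x$. Lemma 4.1 and homogeneity give $\mathcal E_n(J(x,\cdot))\ge c(n)v_\tau^2$.

*Upper bound.* Subtract a constant so that $\Psi=v_\tau\xi+O(\xi^2)$ near $\Gamma$. Let $\zeta$ be smooth and compactly supported in $\{(x,t):t<-m(x)\}$. For small $h$, the function

$$
\chi(z)=\Psi(z)\,\vartheta(\xi(z)/h)+h\,\zeta(\hat z,\xi(z)/h)
$$

is allowed in (3.4). Writing $X=v_\tau t\vartheta(t)+\zeta$, Lemma 4.2 yields

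$$
\limsup h^{-1}\mathcal D_h(v)\le\int_\Gamma\mathcal E_n(\delta_2X,-\delta_1X)\,ds .
$$

By Lemma 4.1(i), we can choose almost optimal profiles measurably in $x$ from a countable family. Keep finitely many of them, set $\zeta=0$ on the remaining set of small measure, and approximate in $L^2$ by a smooth $\zeta$. The right-hand side then comes arbitrarily close to $\int_\Gamma c(n)v_\tau^2$. ∎

### 4.3 The limit equations

Define $c_\omega(n)=c(n)+\omega|n_1n_2|(|n_1|+|n_2|)$.

**Theorem 4.4.** *Assume (H), and fix $\nu>0$, $\alpha\ge0$, $\omega\ge0$ and $f\in L^2(\Omega_s)^2$. Use Rule A or Rule T. Let $h\to0$, with $\kappa=\kappa_h\to\kappa_0\in[0,\infty)$ and $h/\kappa_h\to\theta\in[0,\infty]$. Then $u_h$ converges in $L^2(\Omega_s)$ to the solution of:*

*(i) $\mathcal P(\kappa_0,\Lambda_0)$, if $\kappa_0>0$;*

*(ii) $\mathcal P\big(0,\ \Lambda_0+\theta\,c_\omega(n)\,\tau\tau^T\big)$, if $\kappa_0=0$ and $\theta<\infty$;*

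*(iii) the Stokes problem in $\Omega_s$ with $u=0$ on $\partial\Omega_s$, if $\theta=\infty$.*

*Statement (iii) holds for any bilinear form $b_h$ that involves only faces within distance $o(1)$ of $\Gamma$ and satisfies $b_h(w,w)\ge-\frac\nu2a_h(w)$.*

*Proof.* Testing (3.3) with $u_h$ gives

$$
a_h(u_h)+\kappa_h^{-1}\mathcal D_h(u_h)\le C.
$$

By Lemma 3.2, $u_h=I_h\operatorname{curl}\Psi_h$, where $\Psi_h\rightharpoonup\Psi$ in $H^2_0(\Omega)$ along a subsequence. Then $u_h\to u=\operatorname{curl}\Psi$ in $L^2(\Omega_s)$. The discrete strains converge weakly on compact subsets of $\Omega_s$, so $\liminf a_h(u_h)\ge a(u)$. If $\kappa_0=0$, Lemma 4.3(i) gives $u\in V_0$.

Each limit problem has a unique solution, so it suffices to identify $u$.

(i), (ii) The field $u_h$ minimizes $\nu a_h(w)+\kappa_h^{-1}\mathcal D_h(w)-2F_h(w)$ over $V_h$, where

$$
F_h(w)=(f,w)-b_h(u_h,w)-\frac{\omega}{\kappa_h}\sum_FQ_F(u_h)Q_F(w).
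$$

By (4.1), $F_h(w_h)\to F(w)$ whenever $w_h\rightharpoonup w$ in $H^1$, with

$$
F(w)=(f,w)-\int_\Gamma\Lambda_0u\cdot w-\omega\theta\int_\Gamma\sum_i|n_i|u_iw_i .
$$

Compare $u_h$ with $I_hw$, where $w$ has a stream function in $C_c^\infty(\Omega)$. In case (ii), take that stream function constant on $\Gamma$. Such fields are dense in $V$ and in $V_0$, respectively.

In case (i), $\theta=0$, and Lemma 4.3(i) shows that $u$ minimizes $\nu a(w)+\kappa_0^{-1}d(\Psi_w)-2F(w)$ over $V$. In case (ii), Lemma 4.3(ii) shows that $u$ minimizes

$$
\nu a(w)+\theta\int_\Gamma c(n)w_\tau^2-2F(w)
$$

over $V_0$. Since $\sum_i|n_i|\tau_i^2=|n_1n_2|(|n_1|+|n_2|)$, the Euler–Lagrange equations are the stated problems.

(iii) Here $h^{-1}\mathcal D_h(u_h)\le C\kappa_h/h\to0$. By (H) and Lemma 4.1(iii), $c(n)>0$ almost everywhere. Lemma 4.3(ii) then gives $u=0$ on $\Gamma$.

Test (3.3) with a smooth divergence-free field $w$ compactly supported in $\Omega_s$. All interface terms vanish for small $h$, and Lemma 3.1(iv) gives $\nu a(u,w)=(f,w)$. Only the two stated properties of $b_h$ were used. ∎

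**Corollary 4.5.** *Assume (H), and fix $\nu,\alpha,\omega,f$. Let $u^\kappa$ solve $\mathcal P(\kappa,\alpha\tau\tau^T)$.*

*(i) Under Rule A with fixed $\kappa>0$ and $\alpha>0$, we have $u_h\to u^\kappa$ if and only if $u^\kappa$ vanishes identically on $\Gamma$.*

*(ii) Under Rule T, suppose that $\kappa_h\to0$ and that $u^0$ does not vanish identically on $\Gamma$. Then $\|u_h-u^{\kappa_h}\|_{L^2}\to0$ if and only if $h/\kappa_h\to0$.*

*Proof.* (i) Let $E=\operatorname{diag}(|n_2|,|n_1|)-\tau\tau^T$. The limit equals $u^\kappa$ exactly when $\int_\Gamma Eu^\kappa\cdot w=0$ for all $w\in V$. Traces of fields in $V$ are restricted only by having zero net flux. The condition therefore says that $Eu^\kappa$ is a constant multiple of $n$.

The field $u^\kappa$ is continuous by Lemma 2.1, and $E=0$ at points where $n$ is parallel to an axis. So the constant is zero. Finally, $\det E=|n_1n_2|(1-|n_1|-|n_2|)$ is nonzero almost everywhere.

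(ii) Problem (2.2) is a penalization of $\mathcal P(0,\Lambda)$, so $u^{\kappa_h}\to u^0$. Pass to a subsequence with $h/\kappa_h\to\theta$. If $\theta=0$, the limit of $u_h$ is $u^0$. If $0<\theta<\infty$, equality of the two limits would force $\int_\Gamma c_\omega(n)(u^0_\tau)^2=0$, which is excluded. If $\theta=\infty$, the limit vanishes on $\Gamma$ and again differs from $u^0$. ∎

**Remark 4.1.** For slope $1/2$, formula (1.1) gives $c=(\sqrt5-1)/(10\sqrt5)\approx0.055$. The finest grid and smallest permeability in [13] are $h=1/1024$ and $\kappa=10^{-8}$. For these values $ch/\kappa\approx5400$.

## 5. A parameter-robust coupling

By Theorem 4.4(iii), no stable local change of the slip term can remove the locking. We therefore change $G$. Assumption (H) is not needed in this section.

### 5.1 The modified interface block

Let $z_j$ be a vertex of $\Gamma_h$ closest to the point $x_j$ of Rule T. For $w=\operatorname{curl}_h\psi$, let $\gamma_h\psi$ be the function on $\Gamma$ that is piecewise linear in $s$ and has the nodal values

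$$
(\gamma_h\psi)(x_j)=\psi(z_j)+w_1(x_j)(x_j-z_j)_2-w_2(x_j)(x_j-z_j)_1 .
$$

These values are exact for affine stream functions. For such functions, interpolation along an arc has error $O(h^2)|\nabla\Psi|$. Subtracting local affine approximations therefore gives

$$
\|\gamma_h\Psi-\Psi\|_\Gamma\le Ch^{3/2}\|\nabla\Psi\|_{H^1(\Sigma)},\qquad \Psi\in H^2_0(\Omega). \tag{5.1}
$$

Let $N=\lceil h^{-1/2}\rceil$. Let $\mathbb T_N$ be the trigonometric polynomials on $\Gamma$ of degree at most $N$, and let $P$ be Fourier truncation onto $\mathbb T_N$. For an interface face $F$ oriented from $z$ to $z'$, define the new flux by

$$
Q_F(w)=\int_{\hat z}^{\hat z'}P\,\partial_s\gamma_h\psi\;ds. \tag{5.2}
$$

Only increments of $\psi$ along $\Gamma_h$ enter (5.2), and these are sums of face fluxes. So (5.2) is defined for every discrete velocity. The total flux through $\Gamma_h$ is unchanged.

The *modified scheme* is (3.1) with the fluxes (5.2), Rule T and $\omega=0$. Its matrix has the form (3.2), with the same $A_d$ and $B$, a symmetric $A_s$, and $\operatorname{rank}G\le2N+1$.

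Let $d_h(g)$ be the minimum in (3.4) with boundary values $\chi(z)=g(\hat z)$. In (3.3), the form $\mathcal D_h(w)$ is now replaced by $d_h(P\gamma_h\psi)$.

**Lemma 5.1.** *Let $g\in\mathbb T_N$, let $\chi_g$ be the minimizer defining $d_h(g)$, and put $\varepsilon^2=h|g|_{1/2}|g|_{3/2}$. For fixed $\Omega_d'\Subset\Omega_d$ and small $h$,*

$$
|d_h(g)-d(g)|\le C\varepsilon^2,\qquad \|\operatorname{curl}_h\chi_g-\operatorname{curl}\mathcal Hg\|_{L^2(\Omega_d')}\le C\varepsilon .
$$

*Consequently,*

$$
|(d_h-d)(g,g')|\le Ch^{1/2}|g|_{1/2}|g'|_{1/2},\qquad g,g'\in\mathbb T_N. \tag{5.3}
$$

*Proof.* We may assume that $g$ has mean zero. Extend $U=\mathcal Hg$ to $\Omega$ so that $\|U\|_1\le C|g|_{1/2}$ and $\|U\|_2\le C|g|_{3/2}$. By (3.5) and the inverse inequality $|g|_{3/2}\le CN|g|_{1/2}$,

$$
\|\nabla U\|_{L^2(\Sigma)}+h\|U\|_2\le C\varepsilon .
$$

Let $\chi(z)=U(\hat z)$ on $\Gamma_h$, and $\chi(z)=U(z)$ at the vertices inside $\Gamma_h$. Identify grid functions with their linear interpolants on cells cut along a diagonal.

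Outside $\Sigma$, the $L^2$ norm of $\nabla(\chi-U)$ is at most $Ch\|U\|_2$. On a disc $B$ of radius $Ch$, the oscillation of $U$ is at most $C(\|\nabla U\|_{L^2(B)}+h|U|_{H^2(B)})$. So the energy of $\chi$ in $\Sigma$ is $O(\varepsilon^2)$, and its discrete energy is $d(g)+O(\varepsilon^2)$.

The function $e=\chi-\chi_g$ vanishes on $\Gamma_h$; extend it by zero. By orthogonality, the discrete energies of $\chi$ and $\chi_g$ differ by $\|\nabla e\|_0^2$, and

$$
\|\nabla e\|_0^2=\int\nabla\chi\cdot\nabla e=\int\nabla U\cdot\nabla e+O(\varepsilon)\|\nabla e\|_0 .
$$

Since $U$ is harmonic in $\Omega_d$, we may replace $e$ by $\vartheta(\xi/h)e$ in the last integral. Poincaré's inequality across the strip then bounds that integral by $C\|\nabla U\|_{L^2(\Sigma)}\|\nabla e\|_0$. Hence $\|\nabla e\|_0\le C\varepsilon$, which proves the first two estimates. The inverse inequality and polarization give (5.3). ∎

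### 5.2 Error analysis

**Theorem 5.2.** *Let $\Gamma\subset\Omega$ be any smooth simple closed curve. There are $h_0,C>0$, depending only on $\Gamma$, with the following property. For all $h\le h_0$, all $\nu,\kappa>0$, all $\alpha\ge0$ and all $f\in L^2(\Omega_s)^2$, the modified scheme satisfies*

$$
\text{(i)}\qquad \nu\,\|u-u_h\|_{L^2(\Omega_s)}\le Ch\,\|f\|_{L^2}.
$$

*Let $\Omega_s'\subset\Omega_s$ and $\Omega_d'\subset\Omega_d$ be connected Lipschitz domains at positive distance from $\Gamma$. With $h_0$ and $C$ depending also on these domains,*

$$
\text{(ii)}\qquad \|p-p_h\|_{L^2(\Omega_s')/\mathbb R}\le Ch^{1/2}\|f\|_{L^2},
$$

$$
\text{(iii)}\qquad \|\nabla\phi-\nabla_h\phi_h\|_{L^2(\Omega_d')}\le Ch^{1/4}\|f\|_{L^2}.
$$

*Proof.* Replacing $(u,\kappa,\alpha)$ by $(\nu u,\nu\kappa,\alpha/\nu)$, we may assume $\nu=1$. We also normalize $\|f\|_{L^2}=1$ and extend $u$ as in Lemma 2.1. Write

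$$
\mathcal A_h(w)=a_h(w)+\alpha_h\|L_hw\|_\Gamma^2+\kappa^{-1}d_h(P\gamma_h\psi),
$$

so that $\mathcal A_h(u_h,w)=(f,w)$ on $V_h$. We shall use $\alpha_h\le\min(\alpha,2/h)$ and $\alpha=\alpha_h(1+\alpha h/2)$.

*Step 1: a comparison function.* Let $E:H^{3/2}(\Gamma)\to H^2_0(\Omega)$ be a bounded trace lifting with zero normal derivative on $\Gamma$. By (5.1),

$$
\|P\gamma_hEg-g\|_{H^{3/2}}\le C(Nh)^{3/2}\|g\|_{H^{3/2}},\qquad g\in\mathbb T_N .
$$

Thus $R=E(P\gamma_hE)^{-1}$ is defined on $\mathbb T_N$ for small $h$. With Lemma 3.1(ii),

$$
P\gamma_hRg=g,\qquad \|Rg\|_2+h^{-1/2}\|L_h\operatorname{curl}Rg\|_\Gamma\le C\|g\|_{H^{3/2}}. \tag{5.4}
$$

Set $\tilde\Psi=\Psi_u+RP(\Psi_u-\gamma_h\Psi_u)$ and $\tilde u=\operatorname{curl}\tilde\Psi$. By (5.1) and (3.5), $\|\Psi_u-\gamma_h\Psi_u\|_\Gamma\le Ch^2$. Since $N^{3/2}h^2\le Ch$, we obtain

$$
P\gamma_h\tilde\Psi=\kappa P\lambda,\qquad \|\tilde u-u\|_1+\|L_h\tilde u-u_\tau\|_\Gamma\le Ch. \tag{5.5}
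$$

The first relation is exact, so no approximation error is multiplied by $\kappa^{-1}$.

*Step 2: the residual.* For $\Psi\in H^2_0(\Omega)$ and $w=\operatorname{curl}\Psi$, we claim that

$$
|\mathcal A_h(\tilde u-u_h,w)|\le Ch^{1/2}\big(\|\Psi\|_2+\alpha_h^{1/2}\|L_hw\|_\Gamma\big). \tag{5.6}
$$

The left side is $|\mathcal A_h(\tilde u,w)-(f,I_hw)|$. We subtract (2.2) term by term. The viscous and force terms are controlled by Lemma 3.1 and (5.5).

The difference of the slip terms is

$$
\alpha_h\big(L_h\tilde u-u_\tau-\tfrac h2\alpha u_\tau,\ L_hw\big)_\Gamma+\big(\alpha u_\tau,\ L_hw-w_\tau\big)_\Gamma .
$$

It satisfies the bound by (5.5), Lemma 2.1 and Lemma 3.1(ii).

With $g=P\gamma_h\Psi$, the difference of the Darcy terms is

$$
(d_h-d)(P\lambda,g)+d(P\lambda-\lambda,g)+d(\lambda,g-\Psi).
$$

By (5.1), $|g|_{3/2}\le C\|\Psi\|_2$ and $|g-\Psi|_{1/2}\le CN^{-1}\|\Psi\|_2$. By Lemma 2.1, $|\lambda|_{1/2}\le C$, and so $|P\lambda-\lambda|_{-1/2}\le CN^{-1}$. Now (2.3) and (5.3) bound each of the three terms by $Ch^{1/2}\|\Psi\|_2$. This proves (5.6).

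Apply (5.6) to the extension of $I_h\tilde u-u_h$ given by Lemma 3.2. We obtain

$$
\mathcal A_h(\tilde u-u_h)\le Ch. \tag{5.7}
$$

*Step 3: proof of (i).* We compare $\mathcal A_h(\tilde u)$ with the continuous energy, which equals $(f,u)$. Lemma 3.1(iv), (3.5) and (5.5) give $a_h(\tilde u)-a(u)=O(h)$. With $r=L_h\tilde u-u_\tau$, the slip energies differ by

$$
\alpha_h\|r\|_\Gamma^2+2\alpha_h(r,u_\tau)_\Gamma-\tfrac h2\alpha\alpha_h\|u_\tau\|_\Gamma^2=O(h).
$$

By Lemma 5.1, (2.3) and Lemma 2.1, the Darcy energies differ by

$$
\kappa\,|d_h(P\lambda)-d(\lambda)|\le C\kappa\,(h+N^{-2})|\lambda|_{3/2}^2\le Ch .
$$

Thus $\mathcal A_h(\tilde u)=(f,u)+O(h)$. Together with (5.7), this gives

$$
(f,u_h)=\mathcal A_h(\tilde u-u_h)+2(f,I_h\tilde u)-\mathcal A_h(\tilde u)=(f,u)+O(h).
$$

Both $f\mapsto u$ and $f\mapsto u_h$ are self-adjoint operators on $L^2(\Omega_s)^2$. We have bounded the quadratic form of their difference by $Ch$ on the unit sphere. Its operator norm is therefore at most $Ch$, which is (i).

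*Step 4: proof of (ii).* For $v\in H^1_0(\Omega_s')^2$, test (3.1) with $I_hv$. The interface terms vanish, and $\nabla_h\cdot I_hv$ is the cell average of $\nabla\cdot v$. Hence

$$
(p-p_h,\nabla\cdot v)=a(u,v)-a_h(u_h,v)-(f,v-I_hv).
$$

By Lemma 3.1, (5.5) and (5.7), this is $O(h^{1/2})\|v\|_1$. The continuous inf-sup condition on $\Omega_s'$ gives (ii).

*Step 5: proof of (iii).* Let $\psi_h$ be the stream function of $u_h$. Put $\lambda_h=\kappa^{-1}P\gamma_h\psi_h$ and $\mu=P\lambda-\lambda_h$. Take $\Psi=Rg$ in (5.6), with $g\in\mathbb T_N$ of mean zero. The viscous and slip terms on the left are controlled by (5.4) and (5.7), so

$$
|d_h(\mu,g)|\le Ch^{1/2}|g|_{3/2}.
$$

Constants do not affect either side. Choosing $g=\mu$ and using (5.3) gives $|\mu|_{1/2}\le Ch^{1/2}N\le C$. In particular, $|\lambda_h|_{1/2}\le C$.

For arbitrary $g\in H^{3/2}(\Gamma)$,

$$
d(\lambda-\lambda_h,g)=d(\lambda-P\lambda,g)+d(\mu,g-Pg)+(d-d_h)(\mu,Pg)+d_h(\mu,Pg),
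$$

and each term is $O(h^{1/2})|g|_{3/2}$.

Given $Z\in L^2(\Omega_d')^2$, solve $(\nabla\eta,\nabla v)=(Z,\nabla v)$ for all $v\in H^1(\Omega_d)$. Near $\Gamma$, the function $\eta$ is harmonic with zero Neumann data, so $|\eta|_{3/2}\le C\|Z\|_{L^2}$. Since $(Z,\nabla\mathcal H(\lambda-\lambda_h))=d(\lambda-\lambda_h,\eta)$, we conclude that

$$
\|\nabla\mathcal H(\lambda-\lambda_h)\|_{L^2(\Omega_d')}\le Ch^{1/2}.
$$

Finally, $-\nabla_h\phi_h=\operatorname{curl}_h\chi_{\lambda_h}$ and $-\nabla\phi=\operatorname{curl}\mathcal H\lambda$. Lemma 5.1 applies to $\lambda_h$ with $\varepsilon^2\le ChN\le Ch^{1/2}$, and (iii) follows. ∎

## 6. Concluding remarks

For a smooth porous inclusion in the plane we have reached three conclusions, the first two under (H).

(i) Imposing the Beavers–Joseph–Saffman condition face by face gives an incorrect interface law, and mesh refinement does not repair it.

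(ii) The Darcy part of the first Schur complement produces a further friction $(h/\kappa)c(n)$. A mesh restriction involving $\kappa$, which appeared unnecessary in the flat-interface experiments of [13], is in general necessary on a staircase.

(iii) Using the true tangent and a corrected low-rank coupling block restores first-order convergence of the Stokes velocity in $L^2$, uniformly in all three physical parameters. The block structure on which the preconditioners of [13] are built is retained.

We have not treated three dimensions, interfaces that meet the outer wall, or sources in the porous region. The pressure estimates do not cover the mean pressure jump between the subdomains, and their exponents are not claimed to be optimal. No numerical experiments are reported.
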